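# Provable Variational Inference for Log-Submodular Models over Directed Spanning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependency parses and information cascades are directed spanning trees, or arborescences. The variational bound of Djolonga, Jegelka and Krause for constrained log-submodular models can be computed for these objects. Its $e/(e-1)$ guarantee, however, rests on negative dependence, and the arcs of a random arborescence can be perfectly positively correlated. We ask what remains of the guarantee. We prove that on every directed graph, and for every sum of monotone submodular functions, the bound is within a factor $3.55$ of the log-partition function. For facility location functions the factor is $3.3$ and can be certified efficiently. No factor below $3$ holds for this bound, and no polynomial-time algorithm achieves $e/(e-1)$ unless P = NP. In place of negative dependence we use a sharp entropy inequality: on any set of vertices, the parent choices of a random arborescence are within one bit per vertex of being independent. We also obtain a constant factor approximation for monotone submodular maximization over spanning arborescences.

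## 1 Introduction

Many structured objects record who depends on whom. Suppose that a story has spread from one source to a number of websites, and we want to know where each site took it from. An explanation assigns one parent to every site, in such a way that following parents always leads back to the source. Each link accounts for some evidence, such as shared phrases or repeated typos, and accounting for the same evidence twice adds nothing. A natural score is therefore a coverage function of the chosen links. Since many explanations will score about equally well, we would like a distribution over them.

Djolonga, Jegelka and Krause [1] developed an inference method for such distributions over matroid bases. It minimizes a convex upper bound on the log-partition function. For facility location objectives on uniform and regular matroids, they proved that the bound is within a factor $e/(e-1)$ of the truth. Cascades and dependency parses are among their motivating examples. These trees are directed, however, and in general they are not the bases of a matroid. The algorithm still runs, because directed trees are counted by a determinant [2], but the analysis no longer applies.

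*Does the bound have a guarantee on directed trees?* We show that it does, with a necessarily larger constant. Our contributions are as follows.

- A factor $3.55$ for all sums of monotone submodular terms and a certifiable factor $3.3$ for facility location, against a lower bound of $3$.
- An optimal bound on the dependence within a random arborescence, and an inequality derived from it that replaces negative association.
- The exact price of direction in two steps of the matroid analysis. Rounding the multilinear extension loses a factor $2$, and the certificate of [1] can overshoot by a factor $3$.
- A $\frac12(1-1/e)$ approximation for the MAP problem, and hardness results that separate arborescences from matroids.

**Related work.** Qiu and Singla [3] extended the dominance inequality used in [1] to all submodular functions, still assuming negative dependence. Arborescences are common bases of two matroids. For that general constraint, Chekuri et al. [4] give a logarithmic approximation for submodular maximization in quasi-polynomial time, and [5] gives it in polynomial time. The factor $1/2-\varepsilon$ of Lee et al. [6] is for common independent sets. It is better than ours when every such set extends to a spanning arborescence, but does not apply otherwise. We know of no earlier constant factor on general directed graphs, either for MAP or for the log-partition function.

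Our combinatorial input is a theorem of Georgiadis and Tarjan [7]. The inequalities of [8, 9] imply our entropy bound with $1$ in place of the optimal $\log 2$. We prove it by comparing a Laplacian with its symmetric part, as in the Ostrowski–Taussky inequality; such comparisons were used for Eulerian orientations in [10]. Combining the chain rule with Pinsker's inequality goes back to Marton [11], and one of our steps is a weighted form of the correlation gap argument of Calinescu et al. [12].

## 2 Background — submodularity, arborescences and continuous extensions

Set functions $F\colon 2^V\to[0,\infty)$ will be monotone and submodular, so that the gain $F(i\mid X)=F(X\cup\{i\})-F(X)$ is non-negative and non-increasing in $X$. We assume $F(\emptyset)=0$, since adding a positive constant only improves our ratios. A *weighted coverage* function has the form $\sum_S c_S[\![X\cap S\neq\emptyset]\!]$ with $c_S\ge0$. A *facility location* function is a sum of terms $\max_{i\in X}w_{i,j}$, each of which is a weighted coverage function of its level sets. We write $y(S)=\sum_{i\in S}y_i$, and all logarithms are natural.

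**Extensions.** The concave closure $\widehat f(\mu)$ is the maximum of $\mathbb E F(Y)$ over random sets $Y$ with marginals $\mu$. The multilinear extension $\tilde f(\mu)$ is this expectation when the elements are independent. For $y\ge0$ we also use $\psi(y)=\tilde f(1-e^{-y})$, with the exponential taken coordinatewise. On the unit cube, $\psi\le\tilde f$.

We need two results from [12]. If $y$ lies in the independence polytope of a matroid, then some basis has value at least $\tilde f(y)$. Moreover, $F$ can be maximized over a matroid within $1-1/e$ in randomized polynomial time, given a value oracle.

**Arborescences.** Take a directed graph with a root $r$, a set $N$ of $k$ further vertices, and a set $V$ of $n$ arcs. Parallel arcs are allowed. Arcs point from child to parent, and $\delta(u)$ is the set of arcs leaving $u$. An *arborescence* $X$ consists of one arc $X_u\in\delta(u)$ for each $u\in N$ and has no cycle. Let $\mathcal M\ne\emptyset$ be the set of arborescences. We delete any arc that lies in none of them.

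Given weights $w_i$, the Laplacian $L\in\mathbb R^{N\times N}$ has $L_{uu}=w(\delta(u))$, and $-L_{uv}$ is the total weight of the arcs from $u$ to $v\neq u$. Tutte's matrix-tree theorem states that
$$\det L=\sum_{X\in\mathcal M}\prod_{i\in X}w_i.\tag{1}$$

A vertex $v$ *dominates* $u$ if every path from $u$ to $r$ contains $v$. Domination is the ancestor relation of a tree $D$ rooted at $r$. With our orientation of the arcs, the low-high order theorem reads as follows.

**Theorem 1** (Georgiadis and Tarjan [7]). *The tree $D$ has a preorder $<$, computable in linear time, such that every $u\in N$ either has an arc to its parent in $D$, or has arcs to two vertices $v<u<v'$ where $v'$ is not a descendant of $u$ in $D$.*

## 3 The problem and our approach

For $F=\sum_{j=1}^mF_j$ with monotone submodular terms, we study the model
$$\mathbb P(X)=\frac{[\![X\in\mathcal M]\!]}{\mathcal Z}\exp F(X),$$
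and we want to approximate $\log\mathcal Z$. The approximating distributions are
$$\mathbb Q_\theta(X)=[\![X\in\mathcal M]\!]\exp(\theta(X)-A(\theta)).$$
Their normalizer $A(\theta)$, marginals $\mu=\nabla A(\theta)$ and entropy $\mathbb H[\mathbb Q_\theta]$ can all be computed from (1).

The analysis in [1] uses the inequality $\mathbb E_{\mathbb Q_\theta}F\ge\tilde f(\mu)$. To see why it fails here, consider the *two-way path*. Its vertices are $1,\dots,k$, the labels $0$ and $k+1$ both denote the root, and each $u$ has a left arc to $u-1$ and a right arc to $u+1$. The arborescences are $X^0,\dots,X^k$, where in $X^t$ the first $t$ vertices point left and the others point right. Put probability $\varepsilon$ on $X^0$ and almost all the rest on $X^k$. The random tree then contains a right arc with probability about $\varepsilon$. Independent sampling with the same marginals almost always contains one if $k\gg1/\varepsilon$.

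Our approach is to show that two further trees recover the value that $\mathbb Q_\theta$ loses to such correlations. They come from the following consequence of Theorem 1. All proofs are in the appendix.

**Proposition 1.** *One can find in polynomial time two acyclic arc sets $V_1,V_2$ with $V_1\cup V_2=V$, each of which meets $\delta(u)$ for every $u\in N$.*

Any choice of one arc per vertex inside $V_c$ is an arborescence. Hence the arborescences contained in $V_c$ are the bases of a partition matroid.

**Corollary 1.** *Given a value oracle, a monotone submodular function can be maximized over $\mathcal M$ within a factor $\frac12(1-1/e)$ in randomized polynomial time.*

## 4 Simple distributions over arborescences

Although the parent choices under $\mathbb Q_\theta$ can be strongly dependent, the total amount of dependence is limited. We measure it by the *total correlation*
$$\mathrm{TC}(U)=\sum_{u\in U}\mathbb H[X_u]-\mathbb H[(X_u)_{u\in U}].$$

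**Theorem 2.** *Let $X\sim\mathbb Q_\theta$ and $U\subseteq N$. The law of $(X_u)_{u\in U}$ is pointwise at most $2^{|U|}$ times a product distribution. In particular,*
$$\mathrm{TC}(U)\le|U|\log2.$$

The constant is optimal. On the two-way path, $\mathrm{TC}(N)$ tends to $(k-1)\log2$ as $\mathbb Q_\theta$ approaches the uniform distribution on $\{X^0,X^k\}$.

Because the theorem holds for every subset, the dependence can be shared evenly among the vertices. For an ordering $\sigma$ of $N$, let $X_{<u}$ be the set of arcs chosen by the vertices before $u$, and write $B_u=(\sigma,X_{<u})$.

**Proposition 2.** *There is a random ordering $\sigma$, independent of $X\sim\mathbb Q_\theta$, such that the mutual information satisfies $I(X_u;B_u)\le\log2$ for every $u\in N$.*

We now give each vertex one unit of extra sampling mass, and spend more of it on the arcs that reveal more about $B_u$. This yields our substitute for negative dependence.

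**Theorem 3.** *For every $\theta$, with $\mu=\nabla A(\theta)$, there is a vector $y\ge0$ with $y(\delta(u))\le1$ for all $u$ such that the following hold.*

*(a) Every monotone submodular $F$ satisfies*
$$\widehat f(\mu)\le\mathbb E_{\mathbb Q_\theta}F+1.275\,\psi(y).$$

*(b) Every $S\subseteq V$ satisfies*
$$\min\{1,\mu(S)\}\le\mathbb Q_\theta(X\cap S\ne\emptyset)+1.15\,(1-e^{-y(S)}).$$

The vector $y$ does not depend on $F$ or $S$, so we can sum these inequalities over any number of terms.

## 5 Guarantees for the inclusive Rényi bound

Let $\widehat f_j^\star(\theta_j)=\min_{X\subseteq V}\{\theta_j(X)-F_j(X)\}$. Minimizing the inclusive Rényi divergence of infinite order, and decomposing over the terms, leads to the bound [1, Eq. (10)]
$$\log\mathcal Z\le\mathcal R^*:=\min_{\theta_1,\dots,\theta_m}A\Big(\sum_j\theta_j\Big)-\sum_j\widehat f_j^\star(\theta_j).\tag{2}$$
This problem is convex. When the terms are $M^\natural$-concave, as assumed in [1], evaluating its objective takes one determinant and $m$ runs of the greedy algorithm.

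We compare $\mathcal R^*$ with three lower bounds. Let $\theta^*=\sum_j\theta_j^*$ for a minimizer of (2), and define
$$\mathcal L_0=\mathbb E_{\mathbb Q_{\theta^*}}F+\mathbb H[\mathbb Q_{\theta^*}],$$
$$\mathcal L_c=\max\{\psi(y):\ y\ge0,\ \operatorname{supp}y\subseteq V_c,\ y(\delta(u))\le1\text{ for all }u\},\qquad c=1,2.$$

**Theorem 4.** *On every directed graph,*
$$\max\{\mathcal L_0,\mathcal L_1,\mathcal L_2\}\le\log\mathcal Z\le\mathcal R^*\le\mathcal L_0+\kappa(\mathcal L_1+\mathcal L_2),$$
*where $\kappa=1.275$ for arbitrary monotone submodular terms and $\kappa=1.15$ for weighted coverage terms. Consequently $\mathcal R^*\le3.55\log\mathcal Z$ in general, and $\mathcal R^*\le3.3\log\mathcal Z$ for facility location.*

The variant [1, Eq. (7)], which keeps the constraint inside each term, lies between $\log\mathcal Z$ and $\mathcal R^*$. It therefore has the same guarantees.

**Certificates for facility location.** In this case all three lower bounds are tractable. The probability that $X$ avoids a set $S$ is a ratio of two determinants, which gives $\mathcal L_0$. The function $\psi(y)=\sum_Sc_S(1-e^{-y(S)})$ is concave, so $\mathcal L_1$ and $\mathcal L_2$ are values of convex programs. The ordering of Proposition 2 is needed only in the proof.

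## 6 Hard instances

### 6.1 Limits of the bound

On the matroids of [1], the quantity $\mathcal L(\theta)=\tilde f(\nabla A(\theta))+\mathbb H[\mathbb Q_\theta]$ is a lower bound on $\log\mathcal Z$ and serves as the certificate. On arborescences we can say exactly how far it overshoots.

**Theorem 5.** *For every monotone submodular $F$ and every $\theta$,*
$$\tilde f(\nabla A(\theta))\le2\max_{X\in\mathcal M}F(X)\qquad\text{and}\qquad\mathcal L(\theta)\le3\log\mathcal Z.$$
*Both constants are optimal, and $\mathcal R^*/\log\mathcal Z$ can exceed any number below $3$. These lower bounds hold already for a facility location function with two terms on the two-way path.*

### 6.2 Limits of all algorithms

An algorithm approximates $\log\mathcal Z$ within a factor $\gamma$ if it returns a number in $[\log\mathcal Z,\gamma\log\mathcal Z]$.

**Theorem 6.** *(a) There is a constant $\gamma>e/(e-1)$ such that approximating $\log\mathcal Z$ within $\gamma$ is NP-hard for facility location functions over arborescences.*

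*(b) For monotone submodular functions given by a value oracle, polynomially many queries suffice neither to approximate $\log\mathcal Z$ within $1.87$, nor to solve the MAP problem within $0.533$.*

## 7 Conclusion

The inclusive Rényi bound keeps a constant factor guarantee on directed spanning trees, although the negative dependence behind its original analysis is lost. A bound of one bit of dependence per vertex takes its place. We have not determined the exact worst case of $\mathcal R^*/\log\mathcal Z$. It lies in $[3,3.3]$ for facility location and in $[3,3.55]$ in general. The best ratio for MAP with a value oracle also remains open, between $0.316$ and $0.533$.

## References

[1] J. Djolonga, S. Jegelka, A. Krause. Provable variational inference for constrained log-submodular models. NeurIPS, 2018.

[2] T. Koo, A. Globerson, X. Carreras, M. Collins. Structured prediction models via the matrix-tree theorem. EMNLP-CoNLL, 2007.

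[3] F. Qiu, S. Singla. Submodular dominance and applications. APPROX, 2022.

[4] C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák, R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696, 2026.

[5] Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[6] J. Lee, M. Sviridenko, J. Vondrák. Submodular maximization over multiple matroids via generalized exchange properties. Math. Oper. Res., 2010.

[7] L. Georgiadis, R. E. Tarjan. Dominator tree certification and independent spanning trees. arXiv:1210.8303.

[8] N. Anari, S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. STOC, 2017.

[9] N. Anari, S. Oveis Gharan, C. Vinzant. Log-concave polynomials I: entropy and a deterministic approximation algorithm for counting bases of matroids. arXiv:1807.00929.

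[10] A. Bandekar, P. Csikvári, B. Mascuch, D. Tárkányi, M. Telekes, L. Tóthmérész. Extremal number of arborescences. arXiv:2409.17893.

[11] K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory, 1986.

[12] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput., 2011. Preliminary version in IPCO, 2007.

[13] R. T. Rockafellar. Convex Analysis. Princeton University Press, 1970.

[14] U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.

[15] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.

[16] J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.

## A Proofs

**Proof of Proposition 1.** Let $<_1$ be the preorder of Theorem 1, and let $<_2$ be the preorder obtained by reversing the order of the children at every vertex of $D$. A proper ancestor precedes its descendants in both orders. Two unrelated vertices appear in opposite orders.

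Let $V_c$ consist of the arcs $u\to v$ with $v<_cu$. This set is acyclic. It meets $\delta(u)$, because an arc to the parent of $u$ in $D$ lies in both sets, and otherwise the arcs to $v$ and $v'$ in Theorem 1 lie in $V_1$ and $V_2$ respectively.

Finally, each arc $u\to v$ lies in an arborescence, whose path from $v$ to $r$ avoids $u$. So $v$ is not a descendant of $u$ in $D$, and it precedes $u$ in at least one order. $\square$

**Proof of Corollary 1.** An optimal $X$ satisfies $F(X)\le F(X\cap V_1)+F(X\cap V_2)$, and $X\cap V_c$ extends to an arborescence inside $V_c$. Run the algorithm of [12] on both partition matroids and return the better result. $\square$

**Proof of Theorem 2.** We begin with $U=N$. This part applies to any graph with positive weights that has an arborescence. Put $w_i=e^{\theta_i}$.

Multiplying all weights in $\delta(u)$ by $\pi_u>0$ does not change $\mathbb Q_\theta$. The matrix $L^{-1}$ is non-negative with a positive diagonal, by its Neumann series, so we may take $\pi^\top=\mathbf 1^\top L^{-1}$. After this rescaling every column of $L$ sums to one. In other words, the outgoing weight of each vertex of $N$ exceeds its incoming weight by one.

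For an arc $i$ from $u$ to $v$, let $b_i=\mathbf 1_u-\mathbf 1_v\in\mathbb R^N$, where $\mathbf 1_r=0$. Let $M=\sum_iw_ib_ib_i^\top$, which is positive definite because the graph is connected. Comparing entries gives $L+L^\top=M+I$.

Put $T=(M+I)/2$. Then $L=T^{1/2}(I+K)T^{1/2}$ with $K$ skew-symmetric. The non-zero eigenvalues of $K$ are purely imaginary and come in conjugate pairs, so $\det(I+K)\ge1$. Hence
$$\det L\ge\det T\ge2^{-k}\det M.$$

Let $z_i=w_ib_i^\top M^{-1}b_i>0$, so that $\sum_iz_i=k$. For $X\in\mathcal M$, the matrix with columns $(b_i)_{i\in X}$ has determinant $\pm1$. Hadamard's inequality for the columns $\sqrt{w_i}M^{-1/2}b_i$ gives
$$\mathbb Q_\theta(X)=\frac{\prod_{i\in X}w_i}{\det L}\le2^k\frac{\prod_{i\in X}w_i}{\det M}\le2^k\prod_{i\in X}z_i\le2^k\prod_{u\in N}\frac{z_{X_u}}{z(\delta(u))}.$$
The last step uses $\prod_uz(\delta(u))\le1$, which is the AM–GM inequality. The final product defines a product distribution, as required.

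Now let $U$ be arbitrary and $\bar U=N\setminus U$. Consider the random walk that follows arcs with probability proportional to their weights. Let $\Pi(v,u')$ be the probability that, started at $v$, it first meets $U\cup\{r\}$ at $u'$, time zero included. In matrix form, $\Pi_{\bar UU}=-L_{\bar U\bar U}^{-1}L_{\bar UU}$.

Define a reduced graph on $U\cup\{r\}$. An arc $i$ from $u\in U$ to $v$ gives, for every $u'\ne u$, an arc $u\to u'$ with label $i$ and weight $w_i\Pi(v,u')$. Arcs of weight zero are omitted.

Fix arcs $i_u\in\delta(u)$ with heads $v_u$, for $u\in U$. In the original graph, delete all other arcs leaving $U$. In the resulting Laplacian, the Schur complement of the block $L_{\bar U\bar U}$ has entries
$$w_{i_u}\big([\![u=u']\!]-\Pi(v_u,u')\big),\qquad u,u'\in U.$$
This is the Laplacian of the reduced graph restricted to the labels $i_u$. By (1), the probability that $X_u=i_u$ for all $u\in U$ is therefore $\det L_{\bar U\bar U}/\det L$ times the total weight of the reduced arborescences with these labels.

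So $(X_u)_{u\in U}$ is distributed as the labels of a weighted random arborescence of the reduced graph. Apply the first part to that graph, and note that passing to labels maps product distributions to product distributions. The bound on $\mathrm{TC}(U)$ follows because total correlation is the smallest KL divergence to a product distribution. $\square$

**Proof of Proposition 2.** Fix a probability vector $c$ on $N$, and order the vertices by decreasing $c_u$. By the chain rule, the sum of $I(X_u;X_{<u})$ over any initial segment $U$ equals $\mathrm{TC}(U)$, which is at most $|U|\log2$. Summation by parts gives
$$\sum_uc_uI(X_u;X_{<u})\le\log2.$$
By the minimax theorem, there is a distribution over orderings under which the average of $I(X_u;X_{<u})$ is at most $\log2$ for every $u$. If $\sigma$ is drawn from it independently of $X$, this average equals $I(X_u;B_u)$. $\square$

**Proof of Theorem 3.** Take $\sigma$ from Proposition 2. For $i\in\delta(u)$, let $d_i$ be the KL divergence of the law of $B_u$ given $i\in X$ from the unconditional law of $B_u$. Then
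$$\sum_{i\in\delta(u)}\mu_id_i=I(X_u;B_u)\le\log2.$$
Define
$$\lambda_i=0.65+d_i/2,\qquad y_i=\mu_i\lambda_i.$$
This gives $y(\delta(u))\le0.65+\frac12\log2<1$.

*Part (a).* Let $Y$ be a random set with marginals $\mu$ and $\mathbb EF(Y)=\widehat f(\mu)$, independent of $(X,\sigma)$. Number the arcs, and put
$$a_i(Y)=F(i\mid Y\cap\{1,\dots,i-1\}),\qquad\bar a_i=\mathbb E[a_i(Y)\mid i\in Y].$$
By telescoping and submodularity,
$$\sum_i\mu_i\bar a_i=\widehat f(\mu),\qquad\mathbb EF(Y\cap W)\ge\sum_{i\in W}\mu_i\bar a_i\quad\text{for all }W\subseteq V.\tag{3}$$

We first bound $\mathbb EF(X)$. For $i\in\delta(u)$, let $g_i=F(i\mid X_{<u})$, which is a function of $B_u$. For $g\ge0$, let
$$\omega_i(g)=\mathbb E[\min\{a_i(Y),g\}\mid i\in Y],$$
so that $0\le\omega_i(g)\le\min\{\bar a_i,g\}$. Adding the elements of $Y$ to $X$ in order shows that $F(Y)\le F(X)+\sum_{i\in Y}\min\{a_i(Y),g_i\}$. We also have $F(X)=\sum_{i\in X}g_i$. Taking expectations,
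$$\widehat f(\mu)\le\mathbb EF(X)+\sum_i\mu_i\,\mathbb E\,\omega_i(g_i),\qquad\mathbb EF(X)\ge\sum_i\mu_i\,\mathbb E[\omega_i(g_i)\mid i\in X].$$

Let $\Delta_i$ be the total variation distance between the two laws defining $d_i$. The two expectations of $\omega_i(g_i)$ differ by at most $\bar a_i\Delta_i$. Hence $\widehat f(\mu)\le2\,\mathbb EF(X)+\sum_i\mu_i\bar a_i\Delta_i$, and by (3),
$$\mathbb EF(X)\ge\sum_i\mu_i\bar a_i\,\frac{1-\Delta_i}2.\tag{4}$$

Next we bound $\psi(y)$. For $t\ge0$, let $R_t$ contain each $i$ independently with probability $1-\exp(-\mu_i(\lambda_i-t)_+)$. Put $\varphi(t)=\mathbb EF(R_t)$ and $W_t=\{i:\lambda_i>t\}$. For all but finitely many $t$, submodularity and monotonicity give
$$-\varphi'(t)=\sum_{i\in W_t}\mu_i\,\mathbb EF(i\mid R_t)\ge\mathbb EF(Y\cap W_t)-\varphi(t).$$
By (3), this implies $-(e^{-t}\varphi(t))'\ge e^{-t}\sum_{i\in W_t}\mu_i\bar a_i$. Integrating over $[0,\infty)$,
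$$\psi(y)=\varphi(0)\ge\sum_i\mu_i\bar a_i(1-e^{-\lambda_i}).\tag{5}$$

Pinsker's inequality gives $\lambda_i\ge0.65+\Delta_i^2$. In view of (3), (4) and (5), it remains to check that for $\Delta\in[0,1]$,
$$\frac{1-\Delta}2+1.275\big(1-e^{-0.65-\Delta^2}\big)\ge1.$$
This is equivalent to
$$0.65+\Delta^2+\log\frac{1.55-\Delta}{2.55}\ge0.$$
The derivative of the left side has the sign of $-2\Delta^2+3.1\Delta-1$. The minimum on $[0,1]$ is therefore at $\Delta=(3.1-\sqrt{1.61})/4$, where the value exceeds $0.011$.

*Part (b).* Let $S\ne\emptyset$, $\xi=[\![X\cap S\ne\emptyset]\!]$ and $q=\mathbb E\xi>0$. Let $h$ be the binary entropy function. We claim that
$$\sum_{i\in S}\mu_id_i\ge\mu(S)\log\frac1q-h(q).\tag{6}$$

For $i\in\delta(u)$, let $p_i=\Pr(i\in X\mid B_u)$ and $p_i'=\Pr(i\in X\mid B_u,\xi)$. Bayes' rule gives $\mu_id_i=\mathbb E[p_i\log(p_i/\mu_i)]$. Put $J_i=\mathbb E[p_i'\log(p_i'/p_i)]$. Since $\mathbb E[p_i'\mid B_u]=p_i$, we have $J_i\ge0$ by Jensen's inequality, and
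$$\mu_id_i+J_i=\mathbb E[p_i'\log(p_i'/\mu_i)].$$

If $i\in S$, then $p_i'$ vanishes when $\xi=0$, and its mean given $\xi=1$ is $\mu_i/q$. By Jensen's inequality, the right side is at least $\mu_i\log(1/q)$. On the other hand, the chain rule for each value of $\sigma$ gives
$$\sum_{i\in V}J_i=\sum_uI(X_u;\xi\mid B_u)=I(X;\xi)=h(q).$$
Summing over $i\in S$ proves (6).

Put $t=\min\{1,\mu(S)\}$ and $s=q/t\in(0,1]$. We must show that $1.15(1-e^{-y(S)})\ge t(1-s)$. We will use $1-e^{-tx}\ge t(1-e^{-x})$ for $x\ge0$.

If $s\ge1/2$, the claim follows from $y(S)\ge0.65t$ and $1.15(1-e^{-0.65})>1/2$.

Suppose that $s<1/2$, and let $\Lambda(x)=\log\frac1{sx}-\frac{h(sx)}x$ for $x\in(0,1]$. Then
$$\Lambda'(x)=-\frac{x+\log(1-sx)}{x^2}\le0,$$
because $-\log(1-sx)\le2sx\le x$. The right side of (6) is thus at least $t\Lambda(t)\ge t\Lambda(1)$, and so
$$y(S)\ge t\Big(0.65+\frac{1-s}2\log\frac{1-s}s\Big).$$

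It now suffices to show that
$$\chi(s)=0.65+\frac{1-s}2\log\frac{1-s}s+\log\frac{s+0.15}{1.15}$$
is non-negative. We have
$$\chi''(s)=\frac1{2s^2(1-s)}-\frac1{(s+0.15)^2}>0,$$
since $(s+0.15)^2-2s^2(1-s)=s(2s^2-s+0.3)+0.0225>0$. Direct evaluation gives $\chi(1/4)>0.0059$, $-0.05<\chi'(1/4)<0$ and $\chi'(1/3)>0$. The minimum of $\chi$ therefore lies in $[1/4,1/3]$. By the tangent at $1/4$, it is at least $0.0059-0.05/12>0$. $\square$

**Proof of Theorem 4.** The inequality in (2) follows from $F_j(X)\le\theta_j(X)-\widehat f_j^\star(\theta_j)$. Taking expectations in this inequality, and using $\mathbb H[\mathbb Q]+\theta^\top\mu\le A(\theta)$, shows that every distribution $\mathbb Q$ on $\mathcal M$ with marginals $\mu$ satisfies
$$\mathbb H[\mathbb Q]+\sum_j\widehat f_j(\mu)\le\mathcal R^*.\tag{7}$$

The minimum in (2) is attained, because the $\widehat f_j$ are polyhedral and finite on the whole cube [13, Thm. 20.1]. At a minimizer, $\mu^*=\nabla A(\theta^*)$ is a supergradient of each $\widehat f_j^\star$ at $\theta_j^*$. Hence $\widehat f_j(\mu^*)=\theta_j^{*\top}\mu^*-\widehat f_j^\star(\theta_j^*)$, and (7) is an equality for $\mathbb Q_{\theta^*}$.

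Take $y$ from Theorem 3 at $\theta^*$, and sum part (a) over the terms. For weighted coverage terms, bound the concave closure by $\sum_Sc_S\min\{1,\mu^*(S)\}$ and sum part (b) instead. In both cases,
$$\mathcal R^*\le\mathcal L_0+\kappa\,\psi(y).$$
Since $F(R)\le F(R\cap V_1)+F(R\cap V_2)$ for every set $R$, we have
$$\psi(y)\le\psi(y|_{V_1})+\psi(y|_{V_2})\le\mathcal L_1+\mathcal L_2.$$

Finally, $\mathcal L_0\le\log\mathcal Z$ is the Gibbs variational inequality. Rounding in the partition matroid on $V_c$ gives $\mathcal L_c\le\max_{\mathcal M}F\le\log\mathcal Z$. $\square$

**Proof of Theorem 5.** Let $\mu=\nabla A(\theta)$. As in the previous proof,
$$\tilde f(\mu)\le\tilde f(\mu|_{V_1})+\tilde f(\mu|_{V_2})\le2\max_{\mathcal M}F\le2\log\mathcal Z.$$
Moreover, $\mathbb H[\mathbb Q_\theta]\le\log|\mathcal M|\le\log\mathcal Z$. This proves both upper bounds.

For the lower bounds, fix an integer $b>4$ and take the two-way path with $k\ge2b$. Let $S_1$ be the right arcs of the first $b$ vertices, and $S_2$ the left arcs of the last $b$ vertices. Put
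$$F(X)=\log k\cdot\big([\![X\cap S_1\ne\emptyset]\!]+[\![X\cap S_2\ne\emptyset]\!]\big).$$
The tree $X^t$ meets $S_1$ exactly when $t<b$, and meets $S_2$ exactly when $t>k-b$. Hence $\max_{\mathcal M}F=\log k$ and $\mathcal Z\le(2b+1)k$.

The right arc of vertex $1$ lies only in $X^0$, and the left arc of vertex $k$ lies only in $X^k$. By weighting these two arcs, we obtain a $\mathbb Q_\theta$ that gives probability $b^{-1/2}$ to each of $X^0$ and $X^k$ and is uniform on the other trees. Every arc of $S_1\cup S_2$ then has marginal at least $b^{-1/2}$, so
$$\tilde f(\mu)\ge2(1-e^{-\sqrt b})\log k,\qquad\mathbb H[\mathbb Q_\theta]\ge(1-2b^{-1/2})\log(k-1).$$
Let $k\to\infty$ and then $b\to\infty$. The two ratios tend to $2$ and $3$. The claim about $\mathcal R^*$ follows because $\mathcal R^*\ge\mathcal L(\theta)$ by (7). $\square$

**Proof of Theorem 6.** Both parts use a *switch*, which is a two-way path on $2g$ vertices with two *sides*. One side consists of the right arcs of the first $g$ vertices, and the other of the left arcs of the last $g$ vertices. Each arc of a side is replaced by $d$ parallel copies, labelled $1,\dots,d$.

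An arborescence uses at most $g$ arcs of one side and none of the other. Any choice of one label per vertex on a single side can be realized. All switches share the root. For a side $\ell$, we write $X^{(\ell)}$ for the arcs of $X$ in it.

It suffices to create a gap in $\max_{\mathcal M}F$. Indeed, the model with objective $\beta F$ satisfies $\beta\max_{\mathcal M}F\le\log\mathcal Z\le\beta\max_{\mathcal M}F+n$, and we can take $\beta=n/\varepsilon$.

*Part (a).* Fix $\varepsilon>0$ and let $\alpha=1-1/e+\varepsilon$. From one SAT formula we construct two instances.

- By Feige [14], we obtain $d$ sets and a number $g$. If the formula is satisfiable, some $g$ sets cover the universe. Otherwise, any $g$ sets cover at most an $\alpha$ fraction of it.
- By the PCP theorem [15], we obtain a list of triples of literals. If the formula is satisfiable, some assignment makes exactly one literal true in every triple. Otherwise, every assignment fails to do so in at least an $\eta$ fraction of the triples, where $\eta>0$ is an absolute constant. To get this form from gap 3-SAT, use the standard replacement of each clause $x\vee y\vee z$ by $(\bar x,a,b),(b,y,c),(c,a',\bar z)$, with fresh variables $a,b,c,a'$.

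Create one switch for each variable, and name its sides after the two literals. For a set of labelled arcs, let $C$ be the fraction of the universe covered by the corresponding sets. Let $F$ be the average, over all triples $(\ell_1,\ell_2,\ell_3)$, of
$$C\big(X^{(\ell_1)}\cup X^{(\ell_2)}\cup X^{(\ell_3)}\big)+0.8\sum_{j=1}^3C\big(X^{(\bar\ell_j)}\big).$$
This is a weighted coverage function of polynomial size, and hence a facility location function.

If the formula is satisfiable, select the full cover on the side of every true literal. Then $F=2.6$.

Otherwise, take any arborescence, and an assignment under which all the sides it uses are true. A triple with $0,1,2,3$ true literals contributes at most $2.4\alpha$, $2.6\alpha$, $1+0.8\alpha$ and $1$ respectively. Since $\alpha>5/8$, the last two values are below $2.4\alpha$. Hence $F\le2.6\alpha(1-\eta/13)$. As $\eta$ does not depend on $\varepsilon$, the gap exceeds $e/(e-1)$ for small $\varepsilon$.

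*Part (b).* We apply the hiding technique of [16] at two levels. Fix a small $\varepsilon>0$ and an integer $d\ge2\varepsilon^{-1}\log(1/\varepsilon)$, and take $g$ switches. Independently at every vertex of every side, mark one of the $d$ copies uniformly at random. Independently in every switch, call one uniformly random side good and the other bad.

For $X\subseteq V$ and a side $\ell$, let $ga$ and $gb$ be the numbers of marked and unmarked arcs in $X^{(\ell)}$. Let $\zeta(a)=e^{-a}$ for $a\le\varepsilon$, and $\zeta(a)=e^{-\varepsilon}(1+\varepsilon-a)$ for $\varepsilon<a\le1$. Define
$$C^0_\ell=\min\{1-\varepsilon,\,1-e^{-a-b}\},\qquad C^1_\ell=\min\{1-\varepsilon,\,1-\zeta(a)e^{-b}\}.$$
Let $s_c$ and $t_c$ be the averages of $C^c_\ell$ over the good and the bad sides, and put
$$F^0=s_0+t_0-\tfrac14(s_0+t_0)^2,$$
$$F^1=s_1+t_1-\tfrac14(s_1+t_1)^2+\tfrac14(|s_1-t_1|-\varepsilon)_+^2.$$

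Before truncation, each of these two-variable formulas is non-decreasing on its domain and has partial derivatives that are non-increasing in both variables. Composing such a formula with monotone submodular functions preserves monotone submodularity, and so does truncation. Thus $F^0$ and $F^1$ are monotone submodular. The function $F^0$ does not depend on the random choices.

Fix a query $X$. Since $\zeta(a)\le e^{-a}$, we have $C^1_\ell=C^0_\ell$ unless $a+b<\log(1/\varepsilon)$ and $a>\varepsilon$. The first condition is deterministic and implies $\mathbb Ea\le\varepsilon/2$. By Hoeffding's inequality, the two values therefore differ with probability at most $e^{-g\varepsilon^2/2}$. Likewise, $|s_0-t_0|>\varepsilon$ has probability at most $2e^{-g\varepsilon^2/2}$.

So $F^1(X)=F^0(X)$ except with probability at most $(2g+2)e^{-g\varepsilon^2/2}$. Here $n=O(g^2)$. Take a union bound over the queries and the output of an algorithm run on $F^0$. If it makes polynomially many queries, then with probability $1-o(1)$ it behaves identically on $F^1$, and its output has the same value under both functions.

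Every arborescence has $s_0+t_0\le1-1/e$, and hence
$$F^0\le(1-1/e)-\tfrac14(1-1/e)^2<0.5323.$$
The arborescence that uses all marked arcs on the good sides has $s_1=1-\varepsilon$ and $t_1=0$, so $F^1=1-O(\varepsilon)$. Both claims follow for small $\varepsilon$. $\square$
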